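# A Sharp Lower Bound for the Halpern Mean Subgradient Extragradient Method with an Arbitrary Output Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the weights of the Halpern mean subgradient extragradient method can speed it up on monotone Lipschitz variational inequalities satisfying an error bound with constant $\kappa$. The step size is constant, and the weights are nonnegative and fixed in advance, independently of $\kappa$. The answer may be computed in any way from all the evaluations made, even with knowledge of $\kappa$. We construct nonlinear problems in $\ell^2$ showing that the costs of serving different values of $\kappa$ add up. Consequently, for nondecreasing $\Phi$, a complexity $O(\Phi(\kappa)\log(1/\varepsilon))$ is possible for all $\kappa$ only if $\int_1^\infty d\kappa/\Phi(\kappa)<\infty$. Every such $\Phi$ is attained with an H-concentrating matrix. The obstruction disappears for unconstrained affine problems.

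**Keywords:** averaging matrix; subgradient extragradient method; error bound; complexity lower bound; variational inequalities

**MSC:** 47H05; 65K15; 90C33; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We write $S$ for the set of points $x^*\in C$ satisfying

$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C.\tag{1.1}$$

Censor, Gibali and Reich [1] turned Korpelevich's extragradient method [2] into a scheme with only one projection onto $C$ per step. For $0<\tau<1/L$, their step $x\mapsto w(x)$ is

$$\begin{cases}y=P_C(x-\tau F(x)),\\ T=\{z\in\mathcal H:\langle x-\tau F(x)-y,z-y\rangle\le0\},\\ w(x)=P_T(x-\tau F(y)).\end{cases}\tag{1.2}$$

Kraikaew and Saejung [3] obtained strong convergence by adding Halpern's anchor [4]. Buakird, Nimana, Petrot and Promsinchai [5] then added Mann's averaging of past iterates [6], which gives the method Halpern-MSEM:

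$$\overline x_k=\sum_{j=1}^k\alpha_{k,j}x_j,\qquad x_{k+1}=\beta_kx_1+(1-\beta_k)w(\overline x_k).\tag{1.3}$$

Their theorem states that $x_k\to P_S(x_1)$ if $S\ne\emptyset$, the matrix $[\alpha_{k,j}]$ is H-concentrating, $\beta_k\to0$ and $\sum\beta_k=\infty$. It gives no rate, and so leaves open what a good matrix can achieve.

Linear rates become available under an error bound with constant $\kappa$. Tseng's analysis [7] gives $O(\kappa^2\log(1/\varepsilon))$ extragradient steps for accuracy $\varepsilon$. In related settings, restarting an anchored or averaged method makes the dependence on the condition number essentially linear [8, 9]. An averaging matrix can encode restarts, but the right period depends on $\kappa$, which is rarely known. In convex minimization, Roulet and d'Aspremont [10] try many periods at a polylogarithmic cost; see also [11]. For restarts of Las Vegas algorithms, Luby, Sinclair and Zuckerman [12] showed that a logarithmic cost is unavoidable.

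A matrix can do much more than schedule restarts. It can run several trajectories and mix them, so that one evaluation of $F$ might serve many values of $\kappa$. Lower bounds for prescribed coefficients, such as those of Arjevani and Shamir [13] and Golowich et al. [14], do not exclude this. They concern a prescribed output on a linear problem. On linear problems such sharing does occur once the output is free (Remark 3.13).

We prove that, up to a constant factor, it cannot occur for nonlinear problems. Theorem 3.10 gives fixed problems with constants $\kappa_i$ proportional to $2^i$ and the following property. For any nonnegative weights common to these problems, the distance from the solution to the affine span of everything computed can decay like $e^{-r_iN}$ only if $\sum_i\kappa_ir_i$ is at most an absolute constant. Theorem 3.12 deduces the exact limit of the method. For example, the complexity

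$$O\big(\kappa\log\kappa\,(\log\log\kappa)^2\log(1/\varepsilon)\big)$$

is attained by one choice of parameters satisfying the hypotheses of [5]. If the square is removed, no matrix, anchoring sequence and output rule attain it.

Some ingredients are borrowed. Random walks were used to analyse Mann iterations in [15], rotations are standard hard instances [14], and our reflection argument is of the kind used in [16]. The upper bound follows the restart ideas of [8, 10, 12]. The contribution is the nonlinear construction and the lower bound drawn from it. The convergence theorem of [5] is not used.

## 2. Preliminaries

We write $d(x,S)$ for the distance from $x$ to $S$, $N_C$ for the normal cone, and $a^+=\max\{a,0\}$. The operator $F+N_C$ is maximally monotone, so its resolvents are everywhere defined and firmly nonexpansive, with fixed point set $S$ [17].

A lower triangular matrix $[\alpha_{k,j}]$ is *averaging* if its entries are nonnegative, its rows sum to one and its columns tend to zero. The next notion adapts one of Combettes and Pennanen [18].

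**Definition 2.1.** [19] An averaging matrix is *H-concentrating* if $\varphi_k\to0$ whenever

$$0\le\varphi_{k+1}\le(1-\beta_k)\overline\varphi_k+\beta_kt_k+\eta_k,\qquad\overline\varphi_k=\sum_{j\le k}\alpha_{k,j}\varphi_j,$$

where $\varphi_1\ge0$, $\beta_k\in[0,1]$, $\sum\beta_k=\infty$, $\limsup t_k\le0$, $\eta_k\ge0$ and $\sum\eta_k<\infty$.

**Lemma 2.2.** [20] Suppose $a_j\ge0$ and $a_{j+1}\le(1-c_j)a_j+\eta_j$, where $c_j\in[0,1]$, $\sum c_j=\infty$, $\eta_j\ge0$ and $\sum\eta_j<\infty$. Then $a_j\to0$.

Consider the square and boundary segment

$$Q=\{\zeta\in\mathbb C:0\le\operatorname{Re}\zeta\le2,\ |\operatorname{Im}\zeta|\le1\},\qquad\Gamma=\{\zeta\in Q:\operatorname{Re}\zeta=0,\ \operatorname{Im}\zeta\ge\tfrac12\}.$$

Let $c_0>0$ be the harmonic measure of $\Gamma$ seen from the centre $1$. Let $\mathfrak m$ be the restriction of that measure to $\Gamma$, divided by $c_0$. We regard the complex space $L^2(\mathfrak m)$ as a real Hilbert space.

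**Lemma 2.3.** If $G$ is entire and $|G|\le1$ on $Q$, then $|G(1)|\le\|G\|_{L^2(\mathfrak m)}^{c_0}$.

*Proof.* This is a form of the two-constants theorem [21]. Subharmonicity gives $\log|G(1)|\le c_0\int\log|G|\,d\mathfrak m$, and Jensen's inequality finishes the proof. ∎

## 3. A Lower Bound for the Mean Subgradient Extragradient Method

Fix $\sigma=\tau L\in(0,1)$. Replacing $F$ by $\tau F$, we take $\tau=1$ and $L=\sigma$.

> **Algorithm 1: Halpern-MSEM with an output rule**
>
> **Initialization:** Fix an averaging matrix and $\{\beta_k\}\subset[0,1]$, independently of the problem. Take $x_1\in\mathcal H$.
>
> **Step 1:** For $k=1,\dots,N$, perform (1.3). Denote by $y_k$ and $w_k$ the points that (1.2) produces from $\overline x_k$.
>
> **Step 2:** Return a point $\widehat x_N$.

**Remark 3.1.** An *output rule* is any deterministic way of computing $\widehat x_N$ from $N$, $C$, $x_1$, the constant $\kappa$ below, and the data $\overline x_k,y_k,F(\overline x_k),F(y_k)$ for $k\le N$. Choosing the iterate with the least residual is one example, and extrapolating from the whole history is another.

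**Assumption 3.2.** The operator $F$ is monotone and $\sigma$-Lipschitz continuous, and $S\ne\emptyset$. With $x^*=P_S(x_1)$ and a constant $\kappa\ge1$,

$$d(x,S)\le\kappa\|x-P_C(x-F(x))\|\quad\text{whenever }\|x-x^*\|\le\|x_1-x^*\|.$$

We denote the class of these problems by $\mathcal P(\kappa)$. The first lemma is the usual estimate of [1], with a comparison point that need not be a solution.

**Lemma 3.3.** If $z\in C$ and $v\in F(z)+N_C(z)$, then

$$\|w_k-z\|^2\le\|\overline x_k-z\|^2-(1-\sigma^2)\|w_k-y_k\|^2-2\langle v,y_k-z\rangle.$$

In particular, $\|w_k-z\|\le\|\overline x_k-z\|\le\|x_1-z\|$ for $z\in S$.

*Proof.* The half-space in (1.2) contains $C$. The projection inequality therefore gives

$$\begin{aligned}\|w_k-z\|^2\le{}&\|\overline x_k-z\|^2-\|\overline x_k-y_k\|^2-\|w_k-y_k\|^2\\&+2\langle\overline x_k-F(y_k)-y_k,w_k-y_k\rangle-2\langle F(y_k),y_k-z\rangle.\end{aligned}$$

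Since $w_k$ lies in the half-space, the first inner product is at most $\sigma\|\overline x_k-y_k\|\|w_k-y_k\|$. By monotonicity, the second is at least $\langle v,y_k-z\rangle$. Now use $2\sigma ab-a^2\le\sigma^2b^2$. The last assertion follows by taking $v=0$ and using induction. ∎

### A random walk

Put $w_0=x_1$. Then $\overline x_n=\sum_{j=0}^{n-1}\pi_{n,j}w_j$, where $\pi_{n,j}=\alpha_{n,j+1}(1-\beta_j)$ for $j\ge1$ and $\pi_{n,0}=1-\sum_{j\ge1}\pi_{n,j}$. These are the transition probabilities of a Markov chain

$$n=X_0>X_1>\dots>X_D>X_{D+1}=0.$$

Its law $\mathbb P_n$ does not depend on the problem. Suppose that, along a given run, some component satisfies $w_k=M_k\overline x_k+f_k$ with $M_k$ linear. Induction shows that in this component

$$\overline x_n=\mathbb E_n\Big[M_{X_1}\cdots M_{X_D}x_1+\sum_{d=1}^DM_{X_1}\cdots M_{X_{d-1}}f_{X_d}\Big].\tag{3.1}$$

### The hard problems

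All our examples are unconstrained, so $y_k=\overline x_k-F(\overline x_k)$ and $w_k=\overline x_k-F(y_k)$. Put

$$s=\sigma/100,\qquad\omega_i=2^{-i}s,\qquad\kappa_i=4/\omega_i\qquad(i\ge1).$$

Fix $i$ and an integer $N\ge N_i$, where $N_i$ is sufficiently large in terms of $i$ and $\sigma$. Write

$$\omega=\omega_i,\qquad\delta=N^{-5},\qquad\gamma=N^{-1/2},\qquad z(\zeta)=14\omega^2+\omega\zeta.$$

Note that $|z|\le3\omega$ on $Q$. The space $\mathcal H_{i,N}$ is the orthogonal sum of the following components:

- one real number $u$;
- one real number $v_l$ for each $l\in\{1,\dots,N\}$;
- one vector $\theta\in\mathbb R^K$ and one function $\xi\in L^2(\mathfrak m)$ for each triple $(K,l,q)\in\{1,\dots,N\}^3$.

With $r=e^{-l}$, define the operator $F=F_{i,N}$ and the starting point as follows.

| Component | Component of $F(x)$ | Component of $x_1$ |
|---|---|---|
| $u$ | $\omega u-\delta\lVert x\rVert$ | $1$ |
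| $v_l$ | $\omega\big(v_l-\delta\min\{\lVert x\rVert,r\}\big)$ | $\delta r$ |
| $\theta$ | $s\big(\theta-c(x)R[\theta]\big)$ | $(\delta r,0,\dots,0)$ |
| $\xi$ | $\big(\gamma+b(x)z\big)\xi$ | the constant $re^{-q-4\sqrt N}$ |

Here $R\theta=(0,\theta_1,\dots,\theta_{K-1})$, and $[\theta]$ is the projection of $\theta$ onto $[0,\delta r]^K$. The scalar functions attached to the triple are

$$c(x)=\frac{\|x\|}{r+\|x\|},\qquad\psi(x)=\delta\Big(\sum_j\theta_j-\delta r(1-e^{-q})\Big)^+,\qquad b(x)=1-\min\Big\{1,\gamma\log^+\frac{\psi(x)}{\|\xi\|}\Big\}.$$

We set $b=1$ if $\psi=0$, and $b=0$ if $\psi>0$ and $\xi=0$.

The component $\theta$ is a timer. When it has lost enough mass, the gate $b$ opens and $\xi$ starts to rotate. Thus a fresh rotation problem can appear at any stage of the computation and at any level of accuracy.

**Lemma 3.4.** The operator $F$ is monotone and $3s$-Lipschitz continuous, $F(0)=0$, and $\|x\|\le\kappa_i\|F(x)\|$ for all $x$. Moreover, $\|\overline x_k\|\le2$ and $\frac12\|\overline x_k\|\le\|y_k\|\le2\|\overline x_k\|$.

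*Proof.* Let $\Delta$ denote the difference between the values at two points $x$ and $x'$. We claim that every component $\nu$ satisfies

$$\begin{aligned}\langle\Delta F_\nu,\Delta x_\nu\rangle&\ge sN^{-2}\|\Delta x_\nu\|^2-\delta\sqrt N\|\Delta x\|\|\Delta x_\nu\|,\\ \|\Delta F_\nu\|&\le2s\|\Delta x_\nu\|+\delta\sqrt N\|\Delta x\|,\\ \|F_\nu(x)\|&\ge\tfrac\omega2\|x_\nu\|-\delta\sqrt N\|x\|.\end{aligned}\tag{3.2}$$

This is immediate for $u$ and $v_l$.

For $\theta$, we have $|\Delta c|\le\|\Delta x\|/r$, $c(x)\le\|x\|/r$ and $\|[\theta]\|\le\delta r\sqrt N$. These bounds account for the last terms in (3.2). For a fixed $c\in[0,1]$,

$$\langle\Delta\theta-cR\Delta[\theta],\Delta\theta\rangle\ge\|\Delta\theta\|^2-\sum_j|\Delta\theta_j||\Delta\theta_{j+1}|\ge\Big(1-\cos\frac\pi{K+1}\Big)\|\Delta\theta\|^2\ge\frac{\|\Delta\theta\|^2}{N^2}.$$

Hence (3.2) holds for $\theta$.

For $\xi$, assume by symmetry that $\|\xi'\|\le\|\xi\|$, and write $\Delta(b\xi)=b(x)\Delta\xi+(\Delta b)\xi'$. Since $\log^+$ is 1-Lipschitz, for $\xi'\ne0$ we have

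$$|\Delta b|\,\|\xi'\|\le\gamma\|\xi'\|\log\frac{\|\xi\|}{\|\xi'\|}+\gamma|\Delta\psi|\le\gamma\|\Delta\xi\|+\delta\sqrt N\|\Delta x\|.$$

As $\operatorname{Re}z\ge0$ and $|z|\le3\omega$, the first two inequalities follow, with leading constants $\gamma(1-3\omega)\ge sN^{-2}$ and $\gamma+3\omega(1+\gamma)\le2s$. The third follows from $|\gamma+z|\ge\omega/2$ on $\Gamma$ and $(1-b)\|\xi\|\le\psi\le\delta\sqrt N\|x\|$.

There are at most $3N^3$ components, and $\delta\sqrt N\sqrt{3N^3}\le2N^{-3}$. Summing (3.2) proves the assertions about $F$ for large $N$. Finally, $\|x_1\|\le2$, so the remaining assertions follow from Lemma 3.3 and $\|F(x)\|\le\frac12\|x\|$. ∎

The next three lemmas describe the first $N$ steps of the run on $F_{i,N}$.

**Lemma 3.5.** For $1\le j,n\le N$ and $d\ge0$,

$$\|\overline x_n\|\ge\mathbb E_ne^{-2\omega D},\qquad\|\overline x_n\|\ge\tfrac\delta4e^{-2\omega d}\,\mathbb P_n(X_d=j)\,\|\overline x_j\|.\tag{3.3}$$

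Every point of $x_1+\operatorname{span}\{F(\overline x_k),F(y_k):k\le N\}$ has norm at least $\frac\delta6\min_{k\le N}\|\overline x_k\|$.

*Proof.* A direct calculation gives

$$u(w_k)=(1-\omega+\omega^2)u(\overline x_k)+\delta(\|y_k\|-\omega\|\overline x_k\|).$$

The multiplier is at least $e^{-2\omega}$, and the last term is at least $\frac\delta4\|\overline x_k\|$. So (3.1) gives (3.3).

Let $\rho=\min_{k\le N}\|\overline x_k\|$, which lies in $[e^{-N/100},2]$. Choose $l\in\{1,\dots,N\}$ with $\rho/6\le e^{-l}\le\rho/2$. By induction, the $v_l$-component equals $\delta e^{-l}$ at every $\overline x_k$ and $y_k$ with $k\le N$, and the $v_l$-component of $F$ vanishes there. This proves the last assertion. ∎

Let $\epsilon_0,\epsilon_1,\dots$ be independent random variables, also independent of the chain. The variable $\epsilon_0$ is Bernoulli with mean $s$. The others take the values $0,1,2$ with probabilities $1-s+s^2$, $s-2s^2$, $s^2$, and so also have mean $s$. Put $W_d=\epsilon_0+\dots+\epsilon_d$. For a triple $(K,l,q)$, define the ideal and actual losses of the timer by

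$$h(k)=\mathbb P_k(W_D\ge K),\qquad\widehat h(k)=1-\frac1{\delta r}\sum_j\theta_j(y_k).$$

The function $h$ does not depend on $i$. This is what will let us compare different problems.

**Lemma 3.6.** For $k\le N$,

$$h(k)\le\widehat h(k)\le h(k)+\sum_{j=1}^k\mathbb P_k(X\text{ visits }j)\min\Big\{1,\frac{2r}{\|\overline x_j\|}\Big\}.$$

Also, $\mathbb P_k(X\text{ visits }j)\,h(j)\le h(k)$.

*Proof.* Put $c=c(\overline x_k)$ and $c'=c(y_k)$. Lemma 3.4 gives $c'\ge c/2$ and $1-c'\ge(1-c)/2$. It also shows that $1-c$ and $1-c'$ are at most $\min\{1,2r/\|\overline x_k\|\}$.

As long as $[\theta]=\theta$, we have $\theta(y_k)=Y_k\theta(\overline x_k)$ and $\theta(w_k)=M_k\theta(\overline x_k)$, where

$$Y_k=(1-s)I+scR,\qquad M_k=(1-s+s^2)I+\big(s(1-s)c'-s^2c\big)R+s^2cc'R^2.$$

By the preceding inequalities, each coefficient lies between zero and its value at $c=c'=1$. Those values are the laws of $\epsilon_0$ and $\epsilon_1$. Hence, by induction, $\theta$ stays nonnegative with sum at most $\delta r$, and indeed $[\theta]=\theta$ throughout.

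By (3.1), $\theta(y_k)=\mathbb E_k[Y_kM_{X_1}\cdots M_{X_D}]\,\theta(x_1)$. Comparing coefficients gives $\widehat h(k)\ge h(k)$. The coefficients of $Y_k$ sum to at least $c$, and those of $M_k$ to at least $c'$. The mass missing from a product is at most the sum of the masses missing from its factors, which gives the upper bound.

The last assertion follows from the Markov property, because $W_d$ is nondecreasing in $d$. ∎

**Lemma 3.7.** Fix a triple and $n\le N$. Put

$$b_k=b(y_k),\qquad B=\sum_{d=1}^Db_{X_d},\qquad\Lambda(a)=-\frac1a\log\mathbb E_ne^{-aB}.$$

(a) For $k\le N$, we have $b_k=1$ if $\widehat h(k)\ge e^{-q}$, and $b_k=0$ if $\widehat h(k)\le e^{-q}/2$.

(b) We have

$$\Lambda(2\omega)+\frac{c_0}\omega\Big(\log\frac1{\|\overline x_n\|}-l-q-4\sqrt N\Big)^+\le(1+16\omega)\Lambda(\omega)+\frac{5\sqrt N}\omega.$$

*Proof.* By (3.1), $\xi(\overline x_n)$ is the restriction to $\Gamma$ of $re^{-q-4\sqrt N}g$, where

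$$g(\zeta)=\mathbb E_n\prod_{d=1}^Dm_{X_d}(\zeta),\qquad m_k=1-(\gamma+b_kz)\big(1-\gamma-b(\overline x_k)z\big).$$

We keep the gate values fixed at those of the actual run, so that $g$ is a polynomial. On $Q$,

$$|m_k|\le|1-b_kz|+b_k|z|^2+2\gamma\le1-b_k\big(\operatorname{Re}z-\tfrac32|z|^2\big)+2\gamma\le e^{2\gamma-b_k\omega\operatorname{Re}\zeta}.\tag{3.4}$$

(a) By (3.4), $\|\xi(y_k)\|\le2re^{-q-2\sqrt N}$. Also $\psi(y_k)=\delta^2r(e^{-q}-\widehat h(k))^+$. In the first case $\psi(y_k)=0$. In the second, $\psi(y_k)>e^{\sqrt N}\|\xi(y_k)\|$ for large $N$.

(b) By (3.4) and Jensen's inequality, the entire function

$$G(\zeta)=g(\zeta)\exp\big(\omega\zeta\Lambda(2\omega)-2\sqrt N\big)$$

has modulus at most one on $Q$. On $\Gamma$ we have $|G|\le|g|$, so

$$\|G\|_{L^2(\mathfrak m)}\le\min\big\{1,e^{l+q+4\sqrt N}\|\overline x_n\|\big\}.$$

At $\zeta=1$ the number $z$ is real, and

$$m_k\ge1-\gamma-b_kz\ge(1-2\gamma)(1-b_kz)\ge e^{-3\gamma-b_k\omega(1+16\omega)}.$$

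Jensen's inequality now gives

$$\log G(1)\ge\omega\Lambda(2\omega)-\omega(1+16\omega)\Lambda(\omega)-5\sqrt N.$$

Lemma 2.3 completes the proof. ∎

### Comparing the problems

Fix $m\ge1$ and a free ultrafilter on the integers $N$. Limits in $N$ are taken along it, and "for most $N$" means on a set belonging to it. Let $\overline x_k^{\,i,N}$ denote the run on $F_{i,N}$.

A *position* is a sequence $\mathbf n=(n_N)$ with $1\le n_N\le N$. Its depth and accuracies are

$$\operatorname{dep}(\mathbf n)=\inf\Big\{t>0:\lim\frac1N\log\mathbb P_{n_N}(D\ge tN)<0\Big\},\qquad\operatorname{acc}_i(\mathbf n)=\lim\frac1{\omega_iN}\log\frac1{\|\overline x^{\,i,N}_{n_N}\|}.$$

The depth lies in $[0,1]$. The accuracies lie in $[0,2]$ by Lemmas 3.4 and 3.5. The best accuracy reached up to depth $t$ is

$$\lambda_i(t)=\sup\{\operatorname{acc}_i(\mathbf n):\operatorname{dep}(\mathbf n)\le t\}.$$

**Lemma 3.8.** Let $\operatorname{dep}(\mathbf n)=t$. There are paths $n_N=j_0^N>\dots>j^N_{D_N}\ge1$ with $D_N/N\to t$ and the following property. If $0\le d_N\le D_N$ and $d_N/N\to\rho$, then $\mathbf j=(j^N_{d_N})$ satisfies

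$$\operatorname{dep}(\mathbf j)=t-\rho,\qquad\operatorname{acc}_i(\mathbf j)\ge\operatorname{acc}_i(\mathbf n)-2\rho.$$

Consequently, $\lambda_i$ is nondecreasing and 2-Lipschitz, and $\lambda_i(0)=0$.

*Proof.* Write $n=n_N$. By the definition of depth, for every $\varepsilon>0$ and most $N$, some $d$ with $|d/N-t|\le\varepsilon$ satisfies $\mathbb P_n(D=d)\ge e^{-\varepsilon N}$. Let $D_N$ minimize $|d/N-t|-N^{-1}\log\mathbb P_n(D=d)$. Then $D_N/N\to t$ and $\mathbb P_n(D=D_N)=e^{-o(N)}$.

Condition on $D=D_N$. There are at most $N^2$ events $\{X_d=j\}$ with $j\ge1$, so some path avoids all those of conditional probability below $N^{-3}$. Along this path, uniformly in $d$,

$$\mathbb P_n(X_d=j_d)\,\mathbb P_{j_d}(D=D_N-d)\ge e^{-o(N)}.$$

Both factors are therefore at least $e^{-o(N)}$. The second gives $\operatorname{dep}(\mathbf j)\ge t-\rho$. The first gives the reverse inequality, because

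$$\mathbb P_n(X_d=j_d)\,\mathbb P_{j_d}(D\ge t'N)\le\mathbb P_n(D\ge d+t'N).$$

The second inequality of (3.3) gives the accuracy estimate, and with it the Lipschitz bound. The first inequality of (3.3) gives $\operatorname{acc}_i(\mathbf n)\le2t$, so $\lambda_i(0)=0$. ∎

The next lemma is the key step. At any one position, the gains on the different problems must share the depth spent.

**Lemma 3.9.** For every position $\mathbf n$ and every $t\in(0,1]$,

$$\sum_{i=1}^m\big(\operatorname{acc}_i(\mathbf n)-\lambda_i(t)\big)^+\le\frac2{c_0}\big(\operatorname{dep}(\mathbf n)-t\big)^+.$$

*Proof.* Take $0<t_1<t$ and $t_2>\max\{t,\operatorname{dep}(\mathbf n)\}$. Put $n=n_N$ and $K=\lceil stN\rceil$. By Hoeffding's inequality and the definition of depth, there is $a>0$ such that, for most $N$,

$$\mathbb P_n(D\ge t_2N)+\mathbb P(W_{\lfloor t_1N\rfloor}\ge K)\le e^{-aN}.\tag{3.5}$$

Take $\eta>0$ with $2(m+1)\eta<\min\{a,1/2\}$. Set

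$$p=\lceil\eta N\rceil,\qquad q_i=2ip,\qquad J_N=\{j\le N:h(j)<e^{-p}\}.$$

The set $J_N$ contains $1$ for large $N$. If $t'>t$, the law of large numbers gives $h(j)\ge\frac12\mathbb P_j(D\ge t'N)$ for all $j$, once $N$ is large. Hence every position chosen from the sets $J_N$ has depth at most $t$.

Let $l_i$ be the least integer with

$$e^{-l_i}\le\frac{e^{-q_i}}{8N}\min_{j\in J_N}\|\overline x_j^{\,i,N}\|.$$

Lemmas 3.4 and 3.5 give $1\le l_i\le N$ for large $N$. The depth bound just proved gives

$$\lim\frac{l_i+q_i}{\omega_iN}\le\lambda_i(t)+\frac{4i\eta}{\omega_i}.\tag{3.6}$$

In the $i$th problem use the triple $(K,l_i,q_i)$, and denote the associated quantities by $\widehat h_i$, $b^i_k$, $B_i$ and $\Lambda_i$. Split the sum in Lemma 3.6 according to whether $j\in J_N$. This gives

$$h(k)\le\widehat h_i(k)\le\tfrac14e^{-q_i}+2Ne^ph(k).$$

By Lemma 3.7(a), for large $N$,

$$h(k)\ge e^{-q_i}\ \Longrightarrow\ b_k^i=1,\qquad h(k)\le e^{-q_{i+1}}\ \Longrightarrow\ b_k^i=0.\tag{3.7}$$

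Thus $B_1\le\dots\le B_m$ on every path of the chain. Since $\omega_{i-1}=2\omega_i$, we obtain $\Lambda_{i-1}(\omega_{i-1})\le\Lambda_i(2\omega_i)$ for $i\ge2$. Also $\Lambda_1(2\omega_1)\ge0$.

Multiply the inequality of Lemma 3.7(b) for the $i$th problem by $\prod_{j<i}(1+16\omega_j)$, and sum over $i$. All such products lie in $[1,2]$, and the terms $\Lambda_i$ telescope. Since $\Lambda_m(\omega_m)\le\mathbb E_nB_m$, we obtain

$$c_0\sum_{i=1}^m\frac1{\omega_i}\Big(\log\frac1{\|\overline x_n^{\,i,N}\|}-l_i-q_i-4\sqrt N\Big)^+\le2\,\mathbb E_nB_m+O(\sqrt N).\tag{3.8}$$

For $d\ge(t_2-t_1)N$, the Markov property and (3.5) give

$$\mathbb E_n[h(X_d);\,d\le D]=\mathbb P_n(d\le D,\ W_{D-d}\ge K)\le e^{-aN}.$$

By (3.7) and Markov's inequality,

$$\mathbb E_nB_m\le(t_2-t_1)N+Ne^{q_{m+1}-aN}=(t_2-t_1)N+o(1).$$

Divide (3.8) by $N$, pass to the limit and use (3.6). Then let $\eta\downarrow0$. Finally let $t_1\uparrow t$ and $t_2\downarrow\max\{t,\operatorname{dep}(\mathbf n)\}$. ∎

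We can now prove the lower bound.

**Theorem 3.10.** For each $i\ge1$ there is an unconstrained problem $(F_i,x_1^i)\in\mathcal P(\kappa_i)$ in $\ell^2$, with unique solution $0$ and $\kappa_i=400\cdot2^i/\sigma$, such that the following holds. Run Algorithm 1 on all these problems with the same, arbitrary, averaging matrix and sequence $\{\beta_k\}\subset[0,1]$. For the $i$th run, put

$$E_i(N)=d\big(0,\ x_1^i+\operatorname{span}\{F_i(\overline x_k),F_i(y_k):k\le N\}\big).$$

Then, for every $m\ge1$,

$$\limsup_{N\to\infty}\ \frac1N\sum_{i=1}^m\kappa_i\log\frac1{E_i(N)}\le\frac{1024}{c_0}.$$

*Proof.* On the separable space $\bigoplus_{N\ge N_i}\mathcal H_{i,N}\cong\ell^2$, define $F_i(x)_N=N^{-1}F_{i,N}(Nx_N)$. Start the $N$th summand at $N^{-1}$ times its starting point above. By Lemma 3.4, this problem belongs to $\mathcal P(\kappa_i)$ and has the unique solution $0$. The summands evolve independently, so Lemma 3.5 gives

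$$E_i(N)\ge\tfrac16N^{-6}\min_{k\le N}\|\overline x_k^{\,i,N}\|.$$

The ultrafilter was arbitrary and $\kappa_i=4/\omega_i$. It therefore suffices to show that $\lambda=\sum_{i\le m}\lambda_i$ satisfies $\lambda(1)\le256/c_0$. We do this by counting iterations.

Let $A_i$ be the subset of $(0,1)$ on which $\lambda_i'$ exists and is positive. Consider a point $t\in(0,1)$ at which every $\lambda_i$ is differentiable and $I=\{i:t\in A_i\}$ is nonempty. Assume also that $t$ is a density point of $A_i$ for every $i\in I$. Almost every point of $\{\lambda'>0\}$ is of this kind. For all small $\Delta>0$ and all $i\in I$,

$$|A_i\cap(t,t+\Delta)|\ge\frac\Delta2,\qquad\lambda_i(t)-\lambda_i(t-\Delta)\ge\tfrac34\lambda_i'(t)\Delta,\qquad\lambda(t+\Delta)-\lambda(t-\Delta)\le4\lambda'(t)\Delta.$$

*Many iterations are accurate for each problem.* Fix $i\in I$ and put $\varepsilon=\lambda_i'(t)\Delta/16\le\Delta/8$. A maximal $2\varepsilon$-separated subset of $A_i\cap(t,t+\Delta)$ has at least $\Delta/(8\varepsilon)$ points.

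For each such point $t'$ we have $\lambda_i(t')>\lambda_i(t'-\varepsilon)$. Hence some position has depth in $(t'-\varepsilon,t']$ and $i$th accuracy above $\lambda_i(t'-\varepsilon)$. Take the first $\lfloor\varepsilon N\rfloor$ indices of its path from Lemma 3.8. Every position $\mathbf j$ chosen from these indices has depth in $(t'-2\varepsilon,t']$ and satisfies

$$\operatorname{acc}_i(\mathbf j)\ge\lambda_i(t)-4\varepsilon\ge\lambda_i(t-\Delta)+\tfrac12\lambda_i'(t)\Delta.\tag{3.9}$$

The depth intervals for different $t'$ are disjoint, so the index sets are disjoint for most $N$. Their union $U_N^i$ thus satisfies $\lim|U_N^i|/N\ge\Delta/8$. Every position chosen from $U_N^i$ satisfies (3.9) and has depth in $[t-\Delta,t+\Delta]$.

*No iteration serves too many problems.* Suppose $I'\subset I$ and $\bigcap_{i\in I'}U_N^i\ne\emptyset$ for most $N$. Apply Lemma 3.9, at depth $t-\Delta$, to a position in this intersection. Together with (3.9), it gives $\sum_{i\in I'}\lambda_i'(t)\le8/c_0$. There are finitely many sets $I'$, so for most $N$,

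$$\sum_{i\in I}\lambda_i'(t)\mathbf 1_{U_N^i}\le\frac8{c_0}.$$

Summing this over $U_N=\bigcup_{i\in I}U_N^i$ yields

$$\lim\frac{|U_N|}N\ge\frac{c_0}{64}\lambda'(t)\Delta\ge\frac{c_0}{256}\big(\lambda(t+\Delta)-\lambda(t-\Delta)\big).\tag{3.10}$$

*Summation over depths.* By Vitali's covering theorem, countably many disjoint intervals $[t-\Delta,t+\Delta]$ of this kind cover almost all of $\{\lambda'>0\}$. For any finite subfamily, the corresponding sets $U_N$ are disjoint subsets of $\{1,\dots,N\}$ for most $N$. By (3.10), the increments of $\lambda$ on all the intervals therefore sum to at most $256/c_0$. Since $\lambda$ is Lipschitz and $\lambda(0)=0$, we conclude that $\lambda(1)\le256/c_0$. ∎

### Sharpness

Divide the positive integers into consecutive blocks of length at least two. Put $\overline x_1=x_1$, and in a block $\{n,\dots,n+M-1\}$ put

$$\overline x_{k+1}=\mu x_{k+1}+(1-\mu)\overline x_n,\qquad\mu=1-\frac1M,\qquad n\le k<n+M.\tag{3.11}$$

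**Lemma 3.11.** (a) Every such division defines an H-concentrating averaging matrix.

(b) Consider a problem in $\mathcal P(\kappa)$ and a block on which $\beta_k=0$. Then $d(\overline x_{n+M},S)\le d(\overline x_n,S)$. If $M\ge18\kappa/(1-\sigma^2)$, then $d(\overline x_{n+M},S)\le e^{-1/2}d(\overline x_n,S)$.

*Proof.* (a) The rows are probability vectors. Each block multiplies the weights of $x_1,\dots,x_n$ by $1/M\le1/2$, so the columns tend to zero.

Take sequences as in Definition 2.1, fix $\varepsilon>0$, and put $a_k=(\overline\varphi_k-\varepsilon)^+$. In all sufficiently late blocks,

$$a_{k+1}\le\mu(1-\beta_k)a_k+(1-\mu)a_n+\eta_k.$$

Induction gives, for $n\le k\le n+M$,

$$a_k\le\Big[1-\mu^{k-n}\Big(1-\prod_{j=n}^{k-1}(1-\beta_j)\Big)\Big]a_n+\sum_{j=n}^{k-1}\eta_j.$$

We have $\mu^M\ge1/4$. The numbers $1-\prod(1-\beta_j)$, taken over the blocks, have an infinite sum because $\sum\beta_k=\infty$. Lemma 2.2 gives $a_n\to0$ along the first indices of the blocks, and the last display then gives $a_k\to0$. Hence $\limsup\varphi_k\le\varepsilon$.

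(b) The first assertion follows from Lemma 3.3 with $z=P_S(\overline x_n)$.

For the second, let $z$ be the resolvent of $(M-1)(F+N_C)$ at $\overline x_n$. Then $v=(\overline x_n-z)/(M-1)$ belongs to $F(z)+N_C(z)$, and $\overline x_{k+1}-z=\mu(w_k-z+v)$. By Lemma 3.3,

$$\begin{aligned}\|w_k-z+v\|^2&\le\|\overline x_k-z\|^2-(1-\sigma^2)\|w_k-y_k\|^2+2\langle v,w_k-y_k\rangle+\|v\|^2\\&\le\|\overline x_k-z\|^2+\frac{2\|v\|^2}{1-\sigma^2}.\end{aligned}$$

Iterating through the block, we obtain

$$\|\overline x_{n+M}-z\|^2\le\Big(e^{-2}+\frac2{M(1-\sigma^2)}\Big)\|\overline x_n-z\|^2\le\tfrac14\|\overline x_n-z\|^2.$$

Firm nonexpansiveness gives $\|\overline x_n-z\|\le d(\overline x_n,S)$ and places $z$ in the ball of Assumption 3.2. Since $z=P_C(z-F(z)+v)$, the error bound gives $d(z,S)\le\kappa\|v\|\le d(\overline x_n,S)/17$. Finally, $\frac12+\frac1{17}<e^{-1/2}$. ∎

**Theorem 3.12.** Let $\Phi:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

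(i) $\displaystyle\int_1^\infty\frac{d\kappa}{\Phi(\kappa)}<\infty$.

(ii) There are an H-concentrating matrix, a sequence $\{\beta_k\}\subset[0,\frac12]$ with $\beta_k\to0$ and $\sum\beta_k=\infty$, indices $k_N\le N$, and $c>0$ such that

$$d(x_{k_N},S)\le2e^{-cN/\Phi(\kappa)}d(x_1,S)$$

for all $N$, all $\kappa\ge1$ and all problems in $\mathcal P(\kappa)$.

(iii) There are an averaging matrix, a sequence $\{\beta_k\}\subset[0,1]$, an output rule, $c>0$ and finite constants $A(\kappa)$ such that

$$d(\widehat x_N,S)\le A(\kappa)e^{-cN/\Phi(\kappa)}d(x_1,S)$$

for all $N$, all $\kappa\ge1$ and all unconstrained problems in $\ell^2$ belonging to $\mathcal P(\kappa)$.

*Proof.* (i)⇒(ii). For $i\ge0$, put $M_i=2^i\lceil36/(1-\sigma^2)\rceil$. Since $\Phi$ is nondecreasing, (i) gives $\Sigma:=\sum_iM_i/\Phi(2^i)<\infty$.

Use (3.11) in rounds $j=1,2,\dots$. Round $j$ contains $\lfloor2^j/\Phi(2^i)\rfloor$ blocks of length $M_i$ for each $i$, followed by one block of length two. Put $\beta_k=1/(j+1)$ at the last step of round $j$, and $\beta_k=0$ at its other steps. These parameters have the required properties by Lemma 3.11(a).

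Let $2^i\le\kappa<2^{i+1}$. By Lemma 3.3, every round begins with $d(\overline x_n,S)\le d(x_1,S)$. If $k$ is the last step of round $j$, then $x_k=w(\overline x_{k-1})$, so Lemma 3.11(b) gives

$$d(x_k,S)\le\exp\big(-\tfrac12\lfloor2^j/\Phi(\kappa)\rfloor\big)\,d(x_1,S).$$

Round $j$ ends by step $(\Sigma+1)2^{j+1}$. Let $j$ be the last round completed by step $N$, and let $k_N$ be its last step. If no round is complete, take $j=0$ and $k_N=1$. Then $N<(\Sigma+1)2^{j+2}$, and (ii) holds with $c=1/(8(\Sigma+1))$.

(ii)⇒(iii). Take $\widehat x_N=x_{k_N}$.

(iii)⇒(i). Fix $i$ and $N$, and let $V$ be the affine space in the definition of $E_i(N)$. Let $\mathcal R=2P_V-I$ be the reflection in $V$, and let $U$ be its linear part. The operator $U\circ F_i\circ\mathcal R$, started at $x_1^i$, also gives a problem in $\mathcal P(\kappa_i)$.

All of the first $N$ pairs of evaluation points lie in $V$, and $U$ fixes the values of $F_i$ there. So the two problems produce the same data and the same output. Their solutions, $0$ and $\mathcal R0$, are $2E_i(N)$ apart and equidistant from $x_1^i$. Therefore

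$$E_i(N)\le A(\kappa_i)e^{-cN/\Phi(\kappa_i)}\|x_1^i\|.$$

Theorem 3.10 gives $c\sum_i\kappa_i/\Phi(\kappa_i)\le1024/c_0$. Since $\kappa_{i+1}=2\kappa_i$ and $\Phi$ is nondecreasing, (i) follows. ∎

**Remark 3.13.** Nonlinearity is essential. Suppose $C=\mathcal H$ and $F$ is affine, so that $w$ is affine. The result of $j$ blocks (3.11) of length $M$, with $\beta_k=0$, is then a fixed convex combination of $x_1,w(x_1),\dots,w^{jM}(x_1)$. The identity matrix with $\beta_k=0$ generates these points for every $M$ at once. By Lemma 3.11(b), it attains the bound in (iii) on affine problems with $\Phi(\kappa)=\kappa$, although (i) fails.

## 4. Conclusions

If the error bound constant is known when the matrix is chosen, Lemma 3.11 gives $O(\kappa\log(1/\varepsilon))$ steps. If one matrix must serve all constants, the attainable complexities are exactly those in Theorem 3.12. They are already attained under the parameter conditions of [5], and neither more general averaging matrices nor arbitrary processing of the computed data improves their order.

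The lower bound is asymptotic in the accuracy and uses infinite-dimensional problems. Its proof depends on nonnegative weights, and we do not know whether it holds for signed ones.
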